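\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short convergence proof for geometrical inverse preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CauchyCos and MinCos Algorithms of Chehab and Raydan approximate the inverse of a symmetric positive definite matrix $A$ by decreasing $F(X)=1-\cos(XA,I)$. We deduce the convergence of both methods to $A^{-1}$ from one elementary inequality for three unit vectors. The proof uses neither compactness nor commutativity, and it gives a global linear rate. It also covers the iterations at which the prescribed step length does not minimize $F$ along the search direction. An example shows that such iterations can occur.
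\end{abstract}

\section{Introduction}

Approximate inverse preconditioners are often computed by reducing the Frobenius norm of $I-XA$, for instance with the minimal residual (MinRes) iteration; see, e.g., \cite{ChowSaad, Saad, VenkovicAnzt}. For a symmetric positive definite matrix $A$, Chehab and Raydan \cite{CR} proposed to reduce instead the angle between $XA$ and $I$. Their main result \cite[Theorems 2.2 and 2.3]{CR} is that the two resulting methods, CauchyCos and MinCos, converge to $A^{-1}$. They first classify the stationary points of the objective function. For an initial guess that commutes with $A$, they then show that commutativity is preserved and that the iterates stay away from zero. Finally, they argue by contradiction at a limit point, treating the step as an exact line search. The result for MinCos is restated in \cite{CR2} with a reference to that proof, and we know of no other.

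The closest related work concerns convex quadratics. Zverovich, Hutchings and Gauthier \cite{ZHG} show that an exact line search for a rescaling-invariant objective, along an admissible direction, has a two-dimensional optimality property. Rusu \cite{Rusu} optimizes the scaling and the step length jointly. Optimality of this kind does not always hold for the algorithms of \cite{CR}. Their step length is the \emph{absolute value} of a critical point, and need not be a minimizer.

In this work we bound the decrease produced by that step directly, whether or not it is a minimizer. One derivative and one integral then show that $F$ contracts by a fixed factor at every iteration of either method. We use no result from the cited papers.

Section 2 describes the algorithms and contains the whole proof. Section 3, on which the proof does not depend, gives an example in which the line search is not exact. Section 4 comments on the scope of the result.

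\section{Gradient-type iterative methods}

Throughout, $A$ is a real $n\times n$ symmetric positive definite matrix with 2-norm condition number $\kappa$. Besides the Frobenius inner product $\langle U,V\rangle=\trace(V^TU)$ and its norm $\|\cdot\|_F$, we use the scaled versions
\[
(U,V)=\frac1n\langle U,V\rangle,\qquad \|U\|=\frac{1}{\sqrt n}\|U\|_F,
\]
for which $\|I\|=1$. We write $\cos(U,V)=(U,V)/(\|U\|\,\|V\|)$. The function $F(X)=1-\cos(XA,I)$ is to be minimized on $S\cap T$, where
\[
S=\{X\in\mathbb{R}^{n\times n} : \|XA\|=1\},\qquad
T=\{X\in\mathbb{R}^{n\times n} : \trace(XA)\ge 0\}.
\]
Expanding the square shows that $F$ measures the residual:
\begin{equation}\label{res}
\|XA-I\|^2=2F(X)\qquad\text{for all } X\in S.
\end{equation}

Algorithm \ref{alg} contains both methods of \cite{CR}. It is CauchyCos for $p=2$ and MinCos for $p=1$.

\begin{algorithm}[H]
\caption{CauchyCos ($p=2$) and MinCos ($p=1$)}\label{alg}
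\begin{algorithmic}[1]
\State Choose $X^{(0)}$
\For{$k=0,1,\dots$}
\State $w_k=\langle X^{(k)}A,I\rangle$ and $R_k=I-\dfrac{w_k}{n}X^{(k)}A$
\State $D_k=\dfrac1n R_kA^{p-1}$
\State $\alpha_k=\left|\dfrac{n\langle D_kA,I\rangle-w_k\langle X^{(k)}A,D_kA\rangle}
{\langle D_kA,I\rangle\langle X^{(k)}A,D_kA\rangle-w_k\|D_kA\|_F^2}\right|$
\State $Z^{(k+1)}=X^{(k)}+\alpha_kD_k$
\State $X^{(k+1)}=s\,\dfrac{Z^{(k+1)}}{\|Z^{(k+1)}A\|}$, with $s=1$ if $\trace(Z^{(k+1)}A)>0$ and $s=-1$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{convention}
If $X^{(k)}=A^{-1}$, we stop and regard the sequence as constant from then on. The denominator in Step 5 can also vanish at other points, where the algorithms of \cite{CR} are undefined. There we take the MinRes-type step $\alpha_k=\langle R_k,D_kA\rangle/\|D_kA\|_F^2$. This convention changes no iterate defined in \cite{CR}.
\end{remark}

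\subsection{The gain in one step}

In the following lemma, $Y$ stands for the current preconditioned matrix, $P$ for the direction in which it moves, and $t$ for the length of the move.

\begin{lemma}\label{gain}
Let $\|Y\|=\|P\|=1$, and set
\[
b=(Y,P),\quad c=(Y,I),\quad e=(P,I),\qquad a=e-cb,\quad d=c-eb.
\]
Assume that $a>0$. Let $t=a/|d|$ if $d\neq0$, and $t=a$ if $d=0$. Then $Y+tP\ne0$ and
\[
\cos(Y+tP,I)\ \ge\ c+\frac{a^2}{4}.
\]
\end{lemma}

\begin{proof}
We have $a=(P,I-cY)$ and $d=(Y,I-eP)$, where $\|I-cY\|^2=1-c^2$ and $\|I-eP\|^2=1-e^2$. By the Cauchy--Schwarz inequality, $a\le1$ and $|d|\le 1$. In particular, $t\ge a$.

The matrix $Y+\tau P$ is nonzero for all real $\tau$, since $P=\pm Y$ would give $a=0$. The function
\[
g(\tau)=\cos(Y+\tau P,I)=\frac{c+e\tau}{\sqrt{1+2b\tau+\tau^2}}
\]
has derivative
\begin{equation}\label{der}
g'(\tau)=\frac{e(1+2b\tau+\tau^2)-(c+e\tau)(b+\tau)}{\|Y+\tau P\|^3}
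=\frac{a-d\,\tau}{\|Y+\tau P\|^3}.
\end{equation}
This is nonnegative on $[0,t]$, because $|d|\,t\le a$. On the subinterval $[0,a]$, the numerator is at least $a-\tau\ge0$ and the denominator is at most $(1+\tau)^3$. Therefore
\[
g(t)-g(0)\ \ge\ \int_0^a\frac{a-\tau}{(1+\tau)^3}\,\mathrm{d}\tau
=\frac{a^2}{2(1+a)}\ \ge\ \frac{a^2}{4}. \qedhere
\]
\end{proof}

\subsection{Convergence properties of the CauchyCos and MinCos Algorithms}

It remains to compare $a^2$ with the current value of $F$.

\begin{theorem}\label{main}
Every sequence $\{X^{(k)}\}$ produced by Algorithm \ref{alg} converges to $A^{-1}$. More precisely, whenever $X^{(k)}\in S\cap T$, the next iterate is well-defined, lies in $S\cap T$, and satisfies
\begin{equation}\label{rate}
F(X^{(k+1)})\le\Bigl(1-\frac{1}{4\kappa^p}\Bigr)F(X^{(k)}).
\end{equation}
\end{theorem}

\begin{proof}
Let $X^{(k)}\in S\cap T$; we may assume that $X^{(k)}\ne A^{-1}$. Put $Y=X^{(k)}A$, $c=(Y,I)\in[0,1)$ and $R=R_k=I-cY$. Then
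\[
\|R\|^2=1-c^2\ge 1-c=F(X^{(k)})>0.
\]
Let $\mu$ and $L$ be the smallest and largest eigenvalues of $B=A^p$, so that $L/\mu=\kappa^p$. Since $B-\mu I$ and $LB-B^2$ are positive semidefinite,
\[
(RB,R)\ge\mu\|R\|^2>0\qquad\text{and}\qquad \|RB\|^2\le L\,(RB,R).
\]
Take $P=RB/\|RB\|$ and adopt the notation of Lemma \ref{gain}. Then $a=(P,R)>0$, and
\begin{equation}\label{slope}
a^2=\frac{(RB,R)^2}{\|RB\|^2}\ \ge\ \frac{\mu}{L}\|R\|^2\ \ge\ \frac{F(X^{(k)})}{\kappa^p}.
\end{equation}

We have $w_k=nc$ and $D_kA=\nu P$ with $\nu>0$. Hence the numerator in Step 5 is $n^2\nu a$ and the denominator is $-n^2\nu^2d$, while the step in Remark \ref{convention} is $a/\nu$. In either case $\alpha_k\nu=t$, that is, $Z^{(k+1)}A=Y+tP$. By Lemma \ref{gain}, this matrix is nonzero and its cosine with $I$ is at least $c+a^2/4>0$. So Step 7 is a positive scaling, and $F(X^{(k+1)})\le F(X^{(k)})-a^2/4$. With (\ref{slope}), this gives (\ref{rate}).

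Whatever the initial guess, Step 7 places $X^{(k)}$ in $S\cap T$ for all $k\ge1$. Thus $F(X^{(k)})\to0$ by (\ref{rate}), and $X^{(k)}A\to I$ by (\ref{res}).
\end{proof}

\begin{remark}
The ingredients have classical origins. The differentiation in (\ref{der}) is the one that leads to the step length in \cite[Lemma 2.4]{CR}. Integrating a bound on the derivative before its first zero is the usual way to analyze Curry's step \cite{Curry}. A decrease proportional to the squared slope is the notion of an efficient step of Warth and Werner \cite{WW}. The eigenvalue estimate in (\ref{slope}) is of the kind used for MinRes; see \cite[Section 5.3.2]{Saad}. The observation specific to this proof is that $a$ and $d$ are the same expression with $Y$ and $P$ exchanged. This gives $|d|\le1$, so the step is long enough regardless of the sign of $d$.
\end{remark}

\section{An illustrative example}

By (\ref{der}), the step length minimizes $F$ along the search direction exactly when $d>0$. We now show that this can fail for both methods, even from a positive semidefinite initial guess in $S\cap T$ that commutes with $A$.

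Define the positive diagonal matrix $A$ and the initial guess by
\[
A^p=\diag(1,12,1,\dots,1),\qquad E=\diag(2,1,0,\dots,0),\qquad X^{(0)}=\sqrt{n/5}\;EA^{-1}.
\]
Then $R_0=I-\frac35E$, and $P$ is a positive multiple of $Q=\diag(-1,24,5,\dots,5)$. From
\[
\trace(E)=3,\qquad \trace(Q)=5n+13,\qquad \langle Q,E\rangle=22,\qquad \|Q\|_F^2=25n+527,
\]
we obtain
\[
d=\frac{1}{\sqrt{5n}}\left(3-\frac{22(5n+13)}{25n+527}\right)
=\frac{35\,(37-n)}{\sqrt{5n}\,(25n+527)}.
\]
For $n=37$, Step 5 divides by zero, which is the reason for Remark \ref{convention}. For $n\ge38$ the step length is finite, but $F(X^{(0)}+\alpha D_0)$ is strictly decreasing on the whole half-line $\alpha\ge0$, and so no positive step is optimal. The exactness of the line search invoked in \cite{CR, CR2} therefore does not hold in general. Theorem \ref{main} shows that the convergence asserted there holds nonetheless.

\section{Final remarks}

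We have obtained the convergence of CauchyCos and MinCos from a single estimate, for initial guesses that need not be symmetric, be positive semidefinite, or commute with $A$. The estimate is also quantitative. For $X^{(0)}\in S\cap T$, (\ref{res}) and (\ref{rate}) give
\[
\|X^{(k)}A-I\|_F^2\le\Bigl(1-\frac1{4\kappa^p}\Bigr)^{k}\,\|X^{(0)}A-I\|_F^2 .
\]
Since $F(X^{(0)})\le1$, the test $F(X^{(k)})\le\epsilon$, with $0<\epsilon<1$, is met within $\lceil4\kappa\ln(1/\epsilon)\rceil$ iterations of MinCos and within $\lceil4\kappa^2\ln(1/\epsilon)\rceil$ iterations of CauchyCos. These upper bounds are consistent with the advantage of MinCos observed in \cite{CR}. We do not claim that the constant $4$ is optimal. Like the theorems of \cite{CR}, ours concerns exact arithmetic without numerical dropping.

\end{document}
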